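# An Accelerated Proximal Iteratively Reweighted Nuclear Norm Method with $O(\varepsilon^{-7/4})$ Gradient Complexity under a Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a smooth nonconvex loss plus a concave penalty on the singular values, where the penalty has a Lipschitz derivative. Existing proximal iteratively reweighted nuclear norm methods reach an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ iterations. Assuming that the loss has a Lipschitz gradient and a Lipschitz Hessian, we construct a deterministic variant that needs $O(\sqrt r\,\varepsilon^{-7/4}+r^{3/2}\varepsilon^{-1/4})$ gradient evaluations and $O(r\varepsilon^{-3/2})$ full-size singular value decompositions. It also takes $O(\varepsilon^{-2})$ steps on matrices of order at most $r$. Here $r$ is a working rank, which is bounded independently of $\varepsilon$ and of the matrix size when the loss is bounded below. Stationarity is measured by the unscaled distance from zero to the subdifferential. No Kurdyka–Łojasiewicz property, strict complementarity or lower bound on the nonzero singular values is needed. For every such penalty, the exponent $7/4$ is optimal among deterministic first-order methods.

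**Keywords:** nonconvex and nonsmooth optimization; reweighted nuclear norm; extrapolation; dimensionality reduction; oracle complexity

**MSC:** 65K05; 90C26; 90C60

## 1. Introduction

### 1.1. Problem Description

We consider the low-rank regularized problem

$$\min_{X\in\mathbb R^{m\times n}}\ \Psi(X):=f(X)+\sum_{i=1}^m g(\sigma_i(X)),\qquad m\le n, \tag{1}$$

with a given starting point $X^0$, under the following hypotheses.

**Assumption 1.**

- (a) $\nabla f$ is $L$-Lipschitz and $\nabla^2f$ is $\rho$-Lipschitz.
- (b) $g$ is concave, nondecreasing and differentiable on $[0,\infty)$, with $g(0)=0$ and $\lambda:=g'(0)>0$, and $g'$ is $L$-Lipschitz.
- (c) $\Psi(X^0)-\inf\Psi\le\Delta<\infty$.

The nuclear norm and the Log, ETP, Geman, Laplace, SCAD and MCP penalties satisfy (b). Least squares losses, including that of matrix completion, satisfy (a) with $\rho=0$. We call $X$ *$\varepsilon$-stationary* if $\operatorname{dist}(0,\partial\Psi(X))\le\varepsilon$.

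### 1.2. Related Work

The proximal iteratively reweighted nuclear norm method (PIRNN) was introduced by Lu et al. [2] and analyzed further in [3]. Extrapolation was added in [4,5], and eventual rank identification was proved in [6]. Our starting point is the paper of Ge, Zhang, Zhang and Cui [1]. They note that no counterpart of Nesterov's optimal parameters is known for (1), and their method PIRNNE-LS selects the extrapolation and proximal parameters by a line search. Summing its descent inequality gives an $O(\varepsilon^{-2})$ bound, the same as without extrapolation. This leaves open whether extrapolation can improve the order of complexity for (1).

Without a penalty, a Lipschitz Hessian allows $O(\varepsilon^{-7/4})$ gradient evaluations [7,8], and Zhou [9] proved that this is optimal for deterministic methods. Nonsmooth terms are a known obstacle. An $\Omega(\varepsilon^{-2})$ barrier for general constrained problems under higher-order smoothness is the subject of [10]. Bounds of order $\tilde O(\varepsilon^{-7/4})$ exist for bound constraints [11], conic constraints [12] and the $\ell_1$ penalty [13], but they use scaled or weakened stationarity conditions near the nonsmooth set. Finite-difference Newton methods use $O(\varepsilon^{-3/2})$ gradients [14], with a factor $\sqrt{mn}$ and nonconvex subproblems in $mn$ variables. We know of no dimension-free bound below $\varepsilon^{-2}$ for (1) with nonconvex $f$, even for the nuclear norm.

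Several of our ingredients have precedents. Three-factor parametrizations were used for the nuclear norm in [16], and local reduction of a matrix cone to a small block is classical [17]. Garber [18] controls the rank of proximal iterates through the spectrum of the gradient. The alternative between a Newton step and a negative curvature step follows [7,19]. Reusing one Hessian over many steps follows [14,15].

### 1.3. Our Contribution

Put $M:=\rho+L^2/\lambda$. Under Assumption 1, and in exact arithmetic, we prove the following.

- A method with extrapolation and core reduction, PIRNNE-CR, finds an $\varepsilon$-stationary point with
$$O\big(1+\sqrt r\,L^{1/2}M^{1/4}\Delta\,\varepsilon^{-7/4}+r^{3/2}L^{1/2}M^{-1/4}\varepsilon^{-1/4}\big)$$
gradient evaluations (Theorem 1). The working rank $r$ is at most $m$. It is also $O(1+L(\Psi(X^0)-\inf f)/\lambda^2)$ when $f$ is bounded below.
- The only work of order $\varepsilon^{-2}$ is done on matrices of order at most $r$. If $g$ is semialgebraic or $g''$ is Lipschitz, this work can also be brought within $O(\varepsilon^{-7/4})$, with a constant depending on $r$ and $g$ (Corollary 1).
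- For every admissible $g$ and every $\rho>0$, deterministic first-order methods need $\Omega(\varepsilon^{-7/4})$ evaluations in the worst case, by reduction to [9]. PIRNNE-LS with fixed line search constants needs $\Omega(\varepsilon^{-2})$ iterations, whatever trial parameters it uses (Theorem 2).

The underlying fact is that the nonsmoothness of (1) is locally confined to a small core $S$ in a factorization $X=USV^\top$. This factorization degenerates as singular values approach zero, so stationarity in the factors does not generally imply stationarity for (1). The main step, Lemma 5, shows that near suitably aligned factors the discrepancy is only of second order, uniformly in the singular values.

Section 2 collects preliminaries, and Section 3 states the method. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Basic Concepts and Normalization

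We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and $\partial$ for the limiting subdifferential. The letters $C,c$ denote positive absolute constants, which may change from line to line. An *oracle call* is an evaluation of $\nabla f$ or of a Hessian–vector product of $f$. Theorem 1(iv) removes the latter.

Replacing $\Psi$ by $(L/\lambda^2)\Psi((\lambda/L)\,\cdot)$ transforms the parameters as

$$(L,\lambda,\rho,\Delta,\varepsilon)\mapsto(1,\ 1,\ \lambda\rho/L^2,\ L\Delta/\lambda^2,\ \varepsilon/\lambda). \tag{2}$$

In Sections 2–4 we therefore take $L=\lambda=1$, except in the statements of Theorem 1 and Corollary 1.

For matrices of any size, let $G(X):=\sum_ig(\sigma_i(X))$ and $\Theta(X):=\sum_ih(\sigma_i(X))$, where $h(t):=t-g(t)$. Both $h(|t|)$ and $t^2/2-h(|t|)$ are convex and differentiable. By [20], so are $\Theta$ and $\frac12\|\cdot\|^2-\Theta$, and $\nabla\Theta$ acts by applying $h'$ to the singular values. Hence $\nabla\Theta$ is $1$-Lipschitz, $\|\nabla\Theta\|_2\le1$, and $G+\frac12\|\cdot\|^2$ is convex. With $F:=f-\Theta$, whose gradient is $2$-Lipschitz,

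$$\Psi=F+\|\cdot\|_*,\qquad \partial\Psi(X)=\nabla F(X)+\partial\|X\|_* .$$

Let $\mathcal S$ be the proximal map of $\|\cdot\|_*$. It is nonexpansive and replaces each singular value $\sigma$ by $(\sigma-1)_+$. Define the $4$-Lipschitz function

$$e(X):=\|X-\mathcal S(X-\nabla F(X))\|.$$

**Definition 1.** A *pair* $(X,\Xi)$ consists of a matrix $X$ and some $\Xi\in\partial\|X\|_*$. Equivalently, $X=\mathcal S(X+\Xi)$. Its *residual* is $\|\nabla F(X)+\Xi\|$. Its *working rank* is the number of singular values of $X+\Xi$ that exceed $1/2$.

The residual bounds both $\operatorname{dist}(0,\partial\Psi(X))$ and $e(X)$.

### 2.2. The Reweighted Step

Let $p$ have an $L_p$-Lipschitz gradient. The *PIRNN step* for $p+G$ from $Y$, with stepsize $\mu$, computes the SVD $Y-\mu\nabla p(Y)=U\operatorname{diag}(s_i)V^\top$ and the weights $w_i=g'(\sigma_i(Y))$. It returns

$$X=U\operatorname{diag}(x_i)V^\top,\quad x_i=(s_i-\mu w_i)_+,\qquad \Xi=U\operatorname{diag}(\xi_i)V^\top,$$

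where $\xi_i=1$ if $x_i>0$ and $\xi_i=s_i/\mu\le1$ otherwise. Then $(X,\Xi)$ is a pair. Its working rank is the rank of $X$ plus the number of discarded $s_i$ above $\mu/2$.

**Lemma 1.** *With $\delta:=\|X-Y\|$,*

$$(p+G)(X)\le(p+G)(Y)-\tfrac12(\mu^{-1}-L_p)\delta^2,\qquad \|\Xi-\nabla\Theta(X)+\nabla p(Y)+\mu^{-1}(X-Y)\|\le\delta .$$

**Proof.** The weights are nondecreasing, so $X$ minimizes $\sum_iw_i\sigma_i(\cdot)+\frac1{2\mu}\|\cdot-Y+\mu\nabla p(Y)\|^2$ by [2]. Comparing with $Y$, and using the concavity of $g$ and the descent lemma, gives the first inequality.

The matrix in the second inequality is diagonal in the bases $U,V$. Its entries are $g'(x_i)-w_i$ when $x_i>0$, and zero otherwise. Its norm is thus at most $\|\sigma(X)-\sigma(Y)\|\le\delta$. $\square$

**Lemma 2.** *For $p=f$ and $\mu=1/4$:*

- (i) *$\Psi(X)\le\Psi(Y)-\frac32\delta^2$, and the residual of $(X,\Xi)$ is at most $6\delta$;*
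- (ii) *$\delta\le4e(Y)$;*
- (iii) *the working rank $q$ of $(X,\Xi)$ is at most $192(\Psi(Y)-\inf f)$.*

**Proof.** Part (i) is immediate from Lemma 1.

(ii) Lemma 1 gives $\Xi=-\nabla F(Y)-4(X-Y)+E$ with $\|E\|\le2\delta$. Let $X':=\mathcal S(Y-\nabla F(Y))$, so that $Y-X'-\nabla F(Y)\in\partial\|X'\|_*$. Monotonicity of the subdifferential yields

$$0\le\langle-4(X-Y)+E-(Y-X'),\ (X-Y)+(Y-X')\rangle\le-2\delta^2+7\delta\,e(Y).$$

(iii) We may assume $\inf f=0$, so that $\|\nabla f\|^2\le2f$. The function $g+\frac12(g')^2$ has derivative $g'(1+g'')\ge0$ almost everywhere, so it is at least $1/2$. Hence each index counted by $q$ contributes at least $1/8$ to $G(X)+\frac12\|\Xi-\nabla\Theta(X)\|^2$. By (i),

$$q/8\le G(X)+\|\nabla f(X)\|^2+36\delta^2\le2\Psi(X)+24(\Psi(Y)-\Psi(X))\le24\Psi(Y).\qquad\square$$

## 3. The Proposed Method

### 3.1. Reduction to a Core

Fix a pair $(\bar X,\bar\Xi)$ of working rank $q\ge1$, called the *center*. After orthogonal changes of basis,

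$$\bar W:=\bar X+\bar\Xi=\operatorname{diag}(\Sigma,\Sigma_\perp),\qquad\bar X=\operatorname{diag}(\bar S,0),$$

where $\Sigma$ is diagonal of order $q$ and $\bar S=(\Sigma-I)_+$. Thus

$$\|\Sigma_\perp\|_2\le\tfrac12,\qquad\|\Sigma^{-1}\|_2\le2,\qquad\|\Sigma^{-1}\bar S\|_2\le1,\qquad\|\Sigma-\bar S\|_2\le1. \tag{3}$$

For a matrix $Z$ with $q$ columns, define the orthogonal matrix

$$[\,U(Z)\ \ U_\perp(Z)\,]:=\begin{pmatrix}I&-Z^\top\\Z&I\end{pmatrix}\begin{pmatrix}(I+Z^\top Z)^{-1/2}&0\\0&(I+ZZ^\top)^{-1/2}\end{pmatrix}.$$

The local coordinates are $x=(S,z)$, with core $S\in\mathbb R^{q\times q}$ and $z=(A,B)\in\mathbb R^{(m-q)\times q}\times\mathbb R^{(n-q)\times q}$. The left and right *frames* of $x$ are the orthogonal matrices above for $Z=A\Sigma^{-1}$ and $Z=B\Sigma^{-1}$. Set

$$\chi(x):=U(A\Sigma^{-1})\,S\,U(B\Sigma^{-1})^\top,\qquad\varphi:=f\circ\chi,\qquad\psi(x):=\Psi(\chi(x))=\varphi(x)+G(S).$$

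We work in the ball $\mathbb B$ of radius $1/8$ about $\bar x:=(\bar S,0)$. The scaling by $\Sigma^{-1}$ will make all constants independent of $\|\bar X\|$.

**Definition 2.** We call $x$ *aligned coordinates* of a pair $(X,\Xi)$ if $\chi(x)=X$ and the ranges of $U(A\Sigma^{-1})$ and $U(B\Sigma^{-1})$ contain, respectively, all left and right singular vectors of $X+\Xi$ with singular value at least $3/4$.

### 3.2. The Extrapolated Model Step

Let $H$ be a symmetric operator on the coordinate space, with blocks $H_{SS},H_{Sz},H_{zS},H_{zz}$. Fix $\Lambda\ge\max\{1,\|H\|_2\}$, $0<\gamma\le\Lambda/2$ and $\tau>0$. Put $R:=\tau/\gamma$ and $\ell:=\lceil4\sqrt{\Lambda/\gamma}\,\rceil$.

For $v$ in the $z$-space, define $\mathcal Ev:=v_\ell$ by the extrapolated iteration

$$v_0=v_1=0,\qquad v_{j+1}=v_j+(v_j-v_{j-1})-\frac2\Lambda\Big((H_{zz}+2\gamma I)v_j-\frac{j^2}{\ell^2}v\Big). \tag{4}$$

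Lemma 6 shows that the linear operator $\mathcal E$ is symmetric positive definite. At a point $x=(S,z)$, we use the following model for a step $d=(D,u)$:

$$\mathcal M(d):=\langle\nabla\varphi(x),d\rangle+\tfrac12\langle d,\tilde Hd\rangle+G(S+D)-G(S),\qquad\tilde H:=\begin{pmatrix}H_{SS}+2\gamma I&H_{Sz}\\H_{zS}&\mathcal E^{-1}\end{pmatrix}.$$

For fixed $D$, its minimizer in $u$ is $u(D):=-\mathcal E(\nabla_z\varphi(x)+H_{zS}D)$.

---

**Algorithm 1** Model step from $x$ to $y$

**Step 1.** Let $D_0:=0$ and $u_i:=u(D_i)$. Obtain $S+D_{i+1}$ from $S+D_i$ by a PIRNN step for $\mathcal M(\cdot,u_i)$ with stepsize $1/(4\Lambda)$. This is a *core step*. Follow the polygonal path
$$0,\ (D_0,u_0),\ (D_1,u_0),\ (D_1,u_1),\ (D_2,u_1),\dots$$
until it first reaches a point $d$ of one of two kinds:

- (1a) $\|d\|=R$. Return $y:=x+d$.
- (1b) $d=(D_{i+1},u_i)$ with $\|D_{i+1}-D_i\|\le\tau$. Go to Step 2.

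**Step 2.** Let $b:=-(\nabla_z\varphi(x)+H_{zS}D_i+H_{zz}u_i)$. If $\|b\|\le6\tau$, return $y:=x+d$. Otherwise let $v:=b-H_{zz}\mathcal Eb$ and return $y:=x+d\pm(0,Rv/\|v\|)$, with the sign chosen so that $\langle\nabla_z\varphi(x+d),\pm v\rangle\le0$.

---

### 3.3. The Complete Method

Lemmas 3–5 below do not involve the algorithms. Fix an absolute constant $K\ge1$ for which they hold with $C=K$ and $c=1/K$. Set

$$\Lambda:=2K,\qquad\tau:=\frac{\varepsilon}{2000K^2},\qquad\hat M:=36K^2(1+\rho),\qquad\gamma(q):=q\sqrt{\hat M\tau}.$$

---

**Algorithm 2** PIRNNE-CR for solving (1)

Set $Y^0:=X^0$. For $k=1,2,\dots$:

**Step 1.** Compute $(X^k,\Xi^k)$ by a PIRNN step for $\Psi$ from $Y^{k-1}$ with $\mu=1/4$. Let $q_k$ be its working rank, $\delta_k:=\|X^k-Y^{k-1}\|$ and $W^k:=X^k+\Xi^k$. If $\delta_k\le\varepsilon/6$, return $X^k$.

**Step 2.** If $q_k=0$, $\gamma(q_k)>1$ or $\delta_k>\sqrt\tau$, set $Y^k:=X^k$ and begin the next iteration.

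**Step 3.** If no center is stored, or if $\|W^k-\bar W\|>q^2R$, make $(X^k,\Xi^k)$ the center. In that case set $q:=q_k$, $\gamma:=\gamma(q)$, $R:=\tau/\gamma$ and $H:=\nabla^2\varphi(\bar x)$, and store $H_{SS}$, $H_{zS}$ and $\mathcal EH_{zS}$.

**Step 4.** Compute aligned coordinates $x$ of $(X^k,\Xi^k)$ by Lemma 4. Obtain $y$ from Algorithm 1 and set $Y^k:=\chi(y)$.

---

An iteration is *plain* if it ends in Step 2, and *accelerated* if it reaches Step 4.

**Remark 1.** The operator $H$ is never formed, and a product with it costs one oracle call. A new center costs $O(q^2\ell)$ calls. Algorithm 1 costs $O(\ell)$ calls.

The core steps need no oracle calls. They use only $\nabla_S\varphi(x)$, $H_{SS}$, the affine map $D\mapsto H_{Sz}u(D)$ and the quadratic $D\mapsto\|u(D)\|^2$. Each takes $O(q^4)$ operations and an SVD of order $q$.

The changes of basis can remain implicit: store $A$ and $B$ as $m\times q$ and $n\times q$ matrices orthogonal to the leading singular vectors of $\bar W$. Apart from the core steps and SVDs, the work then averages $O(mnr^2)$ operations per oracle call, where $r\ge1$ bounds the working ranks.

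## 4. Convergence Analysis

### 4.1. Properties of the Core Reduction

In this subsection the center has residual at most $1$.

**Lemma 3.** *On $\mathbb B$, the map $\chi$ and both frames are $C$-Lipschitz, $\|\nabla^2\varphi\|_2\le C$, and $\nabla^2\varphi$ is $C(1+\rho)$-Lipschitz.*

**Proof.** The binomial series gives $U(Z)=\sum_{j\ge0}U_j(Z)$. Up to coefficients of modulus at most one, the only nonzero blocks of $U_{2i}$ and $U_{2i+1}$ are $(Z^\top Z)^i$ and $Z(Z^\top Z)^i$. Thus $U_j$ ends with the factor $Z$ whenever $j\ge1$.

Write $S=\bar S+D$. The part of $\chi$ of degree $j\ge1$ in $(D,A,B)$ is a sum of $2j+1$ matrix products. Whenever $\bar S$ occurs in one of them, it is adjacent to $\Sigma^{-1}$. By (3), each product comes from a $j$-linear map of norm at most $2^j$. For $j\ge2$ the same bound holds with the nuclear norm on the output, because $\|E_1E_2\|_*\le\|E_1\|\|E_2\|$. Termwise differentiation on $\mathbb B$ gives, for unit directions,

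$$\|\chi'(x)[d_1]\|\le C,\qquad\|\chi''(x)[d_1,d_2]\|_*\le C,\qquad\|\chi'''(x)[d_1,d_2,d_3]\|_*\le C.$$

The same expansion, applied also to $U_\perp$, shows that the frames are $C$-Lipschitz.

The residual bound gives $\|\nabla f(\bar X)\|_2\le3$, so $\|\nabla f(\chi(x))\|_2\le C$ on $\mathbb B$. The remaining claims follow from

$$\nabla^2\varphi(x)[d,d]=\nabla^2f(\chi(x))\big[\chi'(x)[d],\chi'(x)[d]\big]+\langle\nabla f(\chi(x)),\chi''(x)[d,d]\rangle$$

and the duality of the operator and nuclear norms. $\square$

The next lemma uses a weighted form of Wedin's perturbation argument [21].

**Lemma 4.** *Let $(X,\Xi)$ be a pair with $\omega:=\|X+\Xi-\bar W\|\le c$. From the SVD of $X+\Xi$ one can compute aligned coordinates $x$ with $\|x-\bar x\|\le C\omega$.*

**Proof.** Let $(U_1,\Sigma_1,V_1)$ collect the singular triples of $X+\Xi$ with singular value at least $3/4$. If there are none, take $A=B=0$. Otherwise, split $U_1$ into its first $q$ rows $U_a$ and its remaining rows $U_b$, and split $V_1$ likewise. Then

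$$U_a\Sigma_1=\Sigma V_a+E_1,\qquad U_b\Sigma_1=\Sigma_\perp V_b+E_2,\qquad V_b\Sigma_1=\Sigma_\perp^\top U_b+E_3,$$

with $\|E_i\|\le\omega$. Since $\|\Sigma_\perp\|_2\|\Sigma_1^{-1}\|_2\le2/3$, the last two equations give $\|U_b\Sigma_1\|,\|V_b\Sigma_1\|\le3\omega$. In particular, $\|V_b\|\le4\omega$.

Therefore $J:=\Sigma^{-1}U_a\Sigma_1=V_a+\Sigma^{-1}E_1$ satisfies $\|Jv\|\ge(1-6\omega)\|v\|\ge\|v\|/2$ for all $v$. Set $A:=U_b\Sigma_1J^\dagger$. Then $\|A\|\le6\omega$ and $A\Sigma^{-1}U_a=U_b$, so the columns of $U_1$ lie in the range of $U(A\Sigma^{-1})$. Define $B$ symmetrically.

Since $X=\mathcal S(X+\Xi)$, there is an $S$ with $\chi(S,A,B)=X$. Finally,

$$\|S-\bar S\|=\|X-\chi(\bar S,A,B)\|\le\|X-\bar X\|+\|\chi(\bar x)-\chi(\bar S,A,B)\|\le C\omega.\qquad\square$$

**Lemma 5** (Transfer of stationarity). *Let $x\in\mathbb B$ be aligned coordinates of a pair $(X,\Xi)$ with residual at most $\eta\le c$. If $y\in\mathbb B$ and $\|y-x\|\le\eta$, then*

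$$e(\chi(y))\le C\big(\operatorname{dist}(0,\partial\psi(y))+\eta^2\big).$$

**Proof.** Put $\zeta:=\operatorname{dist}(0,\partial\psi(y))$. Since $e(\chi(y))\le e(X)+C\eta\le C\eta$, we may assume $\zeta\le\eta$. Write $y=(S,A,B)$, with SVD $S=\sum_{i=1}^q\sigma_iu_iv_i^\top$. Let $\Gamma$ be $-\nabla F(\chi(y))$ expressed in the frames of $y$, with blocks $\Gamma_{ij}$.

*Step 1: consequences of stationarity in the coordinates.* Because $\psi=F\circ\chi+\|S\|_*$, some $\Xi_1\in\partial\|S\|_*$ satisfies $\|\Gamma_{11}-\Xi_1\|\le\zeta$.

Let $Z:=A\Sigma^{-1}$. The derivative of $U(A\Sigma^{-1})$ in a direction $\dot A$ is $U\Omega+U_\perp\Omega_\perp$, where $\Omega$ is skew-symmetric and

$$\Omega_\perp=(I+ZZ^\top)^{-1/2}\dot A\,\Sigma^{-1}(I+Z^\top Z)^{-1/2}.$$

Hence $|\langle\Gamma_{11},\Omega S\rangle+\langle\Gamma_{21},\Omega_\perp S\rangle|\le\zeta\|\dot A\|$. The matrix $S\Xi_1^\top$ is symmetric, so $\langle\Xi_1,\Omega S\rangle=0$. Also $\|\Omega S\|\le C\|\dot A\|$ by Lemma 3. It follows that

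$$|\langle\Gamma_{21},\Omega_\perp S\rangle|\le C\zeta\|\dot A\|. \tag{5}$$

For arbitrary $E$, choose

$$\dot A=(I+ZZ^\top)^{1/2}E\,(I+SS^\top)^{-1/2}(I+Z^\top Z)^{1/2}\Sigma .$$

By (3), the matrix

$$(I+Z^\top Z)^{1/2}\Sigma-S=(\Sigma-S)+\big(I+(I+Z^\top Z)^{1/2}\big)^{-1}Z^\top A$$

has operator norm at most $C$. Thus $\|\dot A\|\le C\|E\|$, while $\Omega_\perp=E(I+SS^\top)^{-1/2}$. Now (5) gives

$$\sum_i\frac{\sigma_i^2}{1+\sigma_i^2}\|\Gamma_{21}v_i\|^2\le C\zeta^2.$$

Varying $B$ gives the same estimate with $\Gamma_{12}^\top u_i$ in place of $\Gamma_{21}v_i$.

Define $\tilde\Gamma$ from $\Gamma$ by replacing $\Gamma_{11}$ with $\Xi_1$, and by setting $\Gamma_{21}v_i$ and $\Gamma_{12}^\top u_i$ to zero whenever $\sigma_i>1$. Then

$$\|\tilde\Gamma-\Gamma\|\le C\zeta,\qquad\sum_i\sigma_i^2\big(\|\tilde\Gamma_{21}v_i\|^2+\|\tilde\Gamma_{12}^\top u_i\|^2\big)\le C\zeta^2. \tag{6}$$

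*Step 2: passage to symmetric matrices.* Put $X_y:=\operatorname{diag}(S,0)$ and $W_y:=X_y+\tilde\Gamma$. Let $X_x$ and $W_x$ be $X$ and $X+\Xi$ expressed in the frames of $x$. Then $\|X_y-X_x\|\le\eta$. Moreover, $\|\nabla F(\chi(y))+\Xi\|\le C\eta$, the frames are $C$-Lipschitz, and $\|\Xi\|_2\le1$. Hence $\|W_y-W_x\|\le C\eta$.

Write $\mathcal D(W):=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}$, and let $(\cdot)_+$ be the projection onto the positive semidefinite cone. The SVD shows that

$$(\mathcal D(W)-I)_+=\mathcal D(\mathcal S(W))_+, \tag{7}$$

and that the upper right block of $\mathcal D(W)_+$ is $W/2$. Define

$$\mathbf X:=\mathcal D(X_y)_+,\qquad\mathbf N:=\mathbf X+I-\mathcal D(W_y),\qquad\mathbf N_0:=\mathcal D(X_x)_++I-\mathcal D(W_x).$$

Then $\|\mathbf N-\mathbf N_0\|\le C\eta$, and $\mathbf N_0=(I-\mathcal D(W_x))_+$ by (7).

Let $P$ consist of the $2q$ coordinate vectors corresponding to the core rows and columns, and let $Q$ consist of the other coordinate vectors. Then $\mathbf X=P\mathbf X_1P^\top$, where $\mathbf X_1:=\mathcal D(S)_+$. From $S=\mathcal S(S+\Xi_1)$ and (7), we get $P^\top\mathbf NP=(I-\mathcal D(S+\Xi_1))_+$. Together with (6), this gives

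$$P^\top\mathbf NP\succeq0,\qquad P^\top\mathbf NP\,\mathbf X_1=0,\qquad\|\mathbf NP\mathbf X_1\|\le C\zeta. \tag{8}$$

*Step 3: use of alignment.* Every eigenvector of $\mathcal D(W_x)$ whose eigenvalue has modulus at least $3/4$ lies in the range of $P$. So the range of $Q$ lies in an invariant subspace on which $\mathbf N_0$ has spectrum in $[1/4,7/4]$. Consequently $\hat Q:=\mathbf N_0^\dagger Q$ satisfies

$$\mathbf N_0\hat Q=Q,\qquad\|\hat Q\|_2\le4,\qquad Q^\top\hat Q\succeq\tfrac47I.$$

Put $\mathbf B:=\hat Q^\top\mathbf N\hat Q$ and $\mathbf E:=\hat Q^\top\mathbf NP=\hat Q^\top(\mathbf N-\mathbf N_0)P$. For $c$ small enough,

$$\mathbf B\succeq\tfrac12I,\qquad\|\mathbf E\|\le C\eta,\qquad\|\mathbf E\mathbf X_1\|\le C\zeta. \tag{9}$$

*Step 4: a nearby complementary pair.* Let

$$\hat P:=P-\hat Q\mathbf B^{-1}\mathbf E,\qquad\Pi:=P^\top-P^\top\hat Q(Q^\top\hat Q)^{-1}Q^\top .$$

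Both have operator norm at most $C$. Moreover, $\Pi\hat P=I$, $\Pi\hat Q=0$, and $[\hat P\ \hat Q]$ is invertible. Define

$$\mathbf X':=\hat P\mathbf X_1\hat P^\top,\qquad\mathbf N':=\mathbf N+\Pi^\top\mathbf E^\top\mathbf B^{-1}\mathbf E\,\Pi .$$

Direct multiplication gives $[\hat P\ \hat Q]^\top\mathbf N'[\hat P\ \hat Q]=\operatorname{diag}(P^\top\mathbf NP,\mathbf B)$. By (8), $\mathbf X'$ and $\mathbf N'$ are positive semidefinite and $\langle\mathbf X',\mathbf N'\rangle=0$. Hence $(\mathbf X'-\mathbf N')_+=\mathbf X'$.

By (9), $\|\mathbf X'-\mathbf X\|\le C\zeta$ and $\|\mathbf N'-\mathbf N\|\le C\eta^2$. Since the projection is nonexpansive,

$$\|(\mathbf X-\mathbf N)_+-\mathbf X\|\le C(\zeta+\eta^2).$$

Taking upper right blocks and using (7), we obtain $\|\mathcal S(W_y)-X_y\|\le C(\zeta+\eta^2)$. Finally, $e(\chi(y))=\|\mathcal S(X_y+\Gamma)-X_y\|$, so (6) completes the proof. $\square$

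### 4.2. Properties of the Model Step

**Lemma 6.** *We have $\mathcal E=(H_{zz}+\kappa(H_{zz}))^{-1}$ for a function $\kappa$ such that $t+\kappa(t)>0$ and $\kappa(t)\ge2\gamma$ on $[-\Lambda,\Lambda]$, and $\kappa(t)\le3\gamma$ on $[-2\gamma,\Lambda]$.*

**Proof.** Let $v$ be an eigenvector of $H_{zz}$ with eigenvalue $t$, and put $\theta:=(t+2\gamma)/\Lambda\le2$. Then $v_j=s_jv/(\Lambda\ell^2)$, where

$$s_0=s_1=0,\qquad s_{j+1}-2s_j+s_{j-1}=2\pi_j,\qquad\pi_j:=j^2-\theta s_j .$$

The numbers $1-\theta\pi_j$ satisfy the Chebyshev recurrence, so $\pi_j=(1-T_j(1-\theta))/\theta\ge0$, with value $j^2$ at $\theta=0$. Since $\pi_1=1$,

$$s_\ell=2\sum_{j=1}^{\ell-1}(\ell-j)\pi_j>0 .$$

Thus $\Lambda\ell^2/s_\ell=t+\kappa(t)>0$, where $\kappa(t):=2\gamma+\Lambda\pi_\ell/s_\ell\ge2\gamma$.

For $\theta=1-\cos\beta\in(0,2]$, we have $\pi_j=2\sin^2(j\beta/2)/\theta$. Hence $\pi_\ell\le2\pi_j+2\pi_{\ell-j}$, and this also holds at $\theta=0$. Multiplying by $j(\ell-j)$ and summing over $0<j<\ell$ gives $\ell(\ell^2-1)\pi_\ell/6\le2\ell s_\ell$. Therefore $\Lambda\pi_\ell/s_\ell\le16\Lambda/\ell^2\le\gamma$. $\square$

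**Lemma 7.** *Suppose $\|H-\nabla^2\varphi(x')\|_2\le\gamma/2$ whenever $\|x'-x\|\le2R$. Then Algorithm 1 returns $y$ with $\|y-x\|\le2R$ and $\psi(y)\le\psi(x)$, after at most $1+(\psi(x)-\psi(y))/\tau^2$ core steps. Moreover,*

$$\psi(y)\le\psi(x)-\tau R/4\qquad\text{or}\qquad\operatorname{dist}(0,\partial\psi(y))\le17\Lambda\tau. \tag{10}$$

**Proof.** The smooth part of $\mathcal M(\cdot,u_i)$ has a $2\Lambda$-Lipschitz gradient. By Lemma 1, a core step of length $\delta$ lowers $\mathcal M$ by at least $\Lambda\delta^2$. Since $\mathcal M(\cdot,u_i)+\Lambda\|\cdot\|^2$ is convex, the change of $\mathcal M$ after a fraction $t$ of that step is at most $-t\Lambda\delta^2+t(1-t)\Lambda\delta^2\le0$. On the other segments of the path, $\mathcal M$ is convex and is minimized at the endpoint.

Every core step except the last therefore lowers $\mathcal M$ by at least $\tau^2$. As $\mathcal M$ is bounded on the ball of radius $R$, Step 1 ends, after at most $1-\mathcal M(d)/\tau^2$ core steps. By Lemma 1 again, its endpoint has the following property.

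**(P)** $\mathcal M(d)\le0$ and $\|d\|\le R$. Either $\|d\|=R$, or $d=(D,u(D'))$ with $\|D-D'\|\le\tau$ and $\operatorname{dist}(0,\partial_D\mathcal M(d))\le7\Lambda\tau$.

The rest of the proof uses only (P). Lemma 6 gives $\tilde H-H=\operatorname{diag}(2\gamma I,\kappa(H_{zz}))\succeq2\gamma I$. Hence

$$\psi(x+d)-\psi(x)\le\mathcal M(d)-\tfrac34\gamma\|d\|^2. \tag{11}$$

This settles case (1a), because $\gamma R^2=\tau R$.

In case (1b), $\nabla_u\mathcal M(d)=H_{zS}(D-D')$, so $\operatorname{dist}(0,\partial\mathcal M(d))\le8\Lambda\tau$. Also $b=\kappa(H_{zz})u(D')$, which gives

$$\|\nabla\varphi(x+d)-\nabla\varphi(x)-\tilde Hd\|\le\tfrac12\gamma R+2\gamma R+\|b\| .$$

If $\|b\|\le6\tau$, the second alternative in (10) follows.

Suppose that $\|b\|>6\tau$. Split $b=b_1+b_2$ according to the eigenvalues $t\ge-2\gamma$ and $t<-2\gamma$ of $H_{zz}$. By Lemma 6, $\|b_1\|\le3\gamma R=3\tau$, so $\|b_2\|^2>27\tau^2$.

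We have $v=p(H_{zz})b$ with $p(t)=\kappa(t)/(t+\kappa(t))$. For $t\ge-\gamma$,

$$(t+\gamma)p(t)^2\le\frac{9\gamma^2(t+\gamma)}{(t+2\gamma)^2}\le\frac94\gamma .$$

For $t<-\gamma$ the left side is negative. For $t<-2\gamma$ it is at most $-\gamma$, since $p(t)\ge1$ there. Thus

$$\langle v,(H_{zz}+\gamma I)v\rangle\le\tfrac94\gamma\|b_1\|^2-\gamma\|b_2\|^2<0 .$$

In particular $v\ne0$, and $\varphi$ has curvature at most $-\gamma/2$ along the final move. That move leaves the core unchanged, so it lowers $\psi$ by at least $\gamma R^2/4$. Together with (11), this proves all the claims. $\square$

### 4.3. Global Complexity

**Theorem 1.** *Let Assumption 1 hold, let $\varepsilon>0$, and put $M:=\rho+L^2/\lambda$. After the scaling (2), Algorithm 2 returns an $\varepsilon$-stationary point $X$ with $\Psi(X)\le\Psi(X^0)$. Let $r\ge1$ be any bound on the working ranks $q_k$.*

- (i) *The number of oracle calls is at most*
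$$N_\varepsilon:=C\Big(1+\sqrt r\,L^{1/2}M^{1/4}\Delta\,\varepsilon^{-7/4}+r^{3/2}L^{1/2}M^{-1/4}\varepsilon^{-1/4}\Big).$$
- (ii) *The number of iterations, and hence of $m\times n$ SVDs, is at most $C(1+rM^{1/2}\Delta\varepsilon^{-3/2})$. The number of core steps is at most $C(1+L\Delta\varepsilon^{-2})$.*
- (iii) *One may always take $r=m$. If $f$ is bounded below, one may take $r=\max\{1,\,192L(\Psi(X^0)-\inf f)/\lambda^2\}$.*
- (iv) *These statements also hold for an implementation whose oracle calls are all gradient evaluations.*

**Proof.** We work with $L=\lambda=1$; the stated forms then follow from (2). To prepare for (iv), we allow any symmetric $H$ in Step 3 with

$$\|H-\nabla^2\varphi(\bar x)\|_2\le\gamma/4. \tag{12}$$

*The lemmas apply.* Consider an accelerated iteration. Its pair and its center both passed Step 2. Hence $\gamma\le1$, $\hat M\tau\le1$, and both residuals are at most $\eta:=6\sqrt\tau\le1/K$.

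After Step 3, $\|W^k-\bar W\|\le q^2R=\gamma/\hat M\le1/K$. Lemma 4 gives $\|x-\bar x\|\le K\gamma/\hat M$. Every point within $2R$ of $x$ is therefore within $3K\gamma/\hat M\le1/8$ of $\bar x$. By Lemma 3, the Hessian of $\varphi$ at such a point differs from $\nabla^2\varphi(\bar x)$ by at most $\gamma/12$. Also $\|H\|_2\le\Lambda$, so Lemma 7 applies. In particular, $\Psi$ never increases, and (iii) follows from Lemma 2(iii).

Call the iteration *successful* if the first alternative in (10) holds. Suppose it is not. Since $2R\le\eta$, Lemmas 2(ii) and 5 give

$$\delta_{k+1}\le4e(Y^k)\le4K(34K\tau+36\tau)\le280K^2\tau\le\varepsilon/6 .$$

So an unsuccessful accelerated iteration is followed by termination.

*Counting iterations.* Call an iteration *exceptional* if it is the final one, is accelerated but unsuccessful, or has $q_k=0$. If $q_k=0$, then $X^k=0$. By strict descent, this occurs at most once before the final iteration. Thus at most three iterations are exceptional.

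To every other iteration attach a number $\gamma_k$: the stored $\gamma$ if it is accelerated, and $\min\{1,\gamma(q_k)\}$ if it is plain. Then $\gamma_k\le\min\{1,\gamma(r)\}$, and

$$\Psi(Y^{k-1})-\Psi(Y^k)\ge\frac{\tau^2}{4\gamma_k}. \tag{13}$$

For a successful iteration this is (10). For a plain iteration with $\gamma(q_k)>1$, it follows from Lemma 2(i) and $\delta_k>\varepsilon/6$. For the other plain iterations, it follows from $\delta_k^2>\tau$ and $\tau\le\sqrt\tau\le\gamma_k$.

The method therefore terminates within $3+4\min\{1,\gamma(r)\}\Delta/\tau^2$ iterations. Its output is $\varepsilon$-stationary by Lemma 2(i). Summing the core step bounds of Lemma 7 completes the proof of (ii).

*Counting oracle calls.* Outside Step 3, a nonexceptional iteration uses at most $C\gamma_k^{-1/2}$ calls. By (13), these total at most

$$C\sqrt{\gamma(r)}\,\Delta/\tau^2=C\sqrt r\,\hat M^{1/4}\Delta\tau^{-7/4}. \tag{14}$$

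It remains to count the calls in Step 3. Let consecutive centers be created at iterations $i<j$, and let $q,\gamma,R$ belong to the first. Consider the polygonal path

$$Y^{i-1},\ X^i,\ Y^i,\ \dots,\ Y^{j-1},\ X^j .$$

A PIRNN segment of length $\delta>\varepsilon/6$ lowers $\Psi$ by at least $\varepsilon\delta/4$. Every model step on this path is successful, has length at most $2KR$, and lowers $\Psi$ by at least $\tau R/4$. So the total decrease is at least $c\tau$ times the length of the path.

On the other hand, $W^k$ is within $6\delta_k$ of $X^k-\nabla F(X^k)$. Hence

$$q^2R<\|W^j-W^i\|\le3\|X^j-X^i\|+6\delta_i+6\delta_j .$$

The decrease along the path is thus at least $cq^2\tau^2/\gamma$, while the center at iteration $i$ costs at most $Cq^2\gamma^{-1/2}$ calls. Each segment belongs to at most two such paths. All centers but the last therefore cost at most a constant times (14). The last center and the exceptional iterations cost at most $C(1+r^{3/2}(\hat M\tau)^{-1/4})$. This proves (i).

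*Using gradients only.* For each center, orthonormalize the vectors to be multiplied by $H$ as they arise, obtaining $a_1,a_2,\dots$. With $t_j:=\gamma/(j\hat M)$, compute

$$b_j:=\frac{\nabla\varphi(\bar x+t_ja_j)-\nabla\varphi(\bar x)}{t_j},\qquad Ha_j:=b_j+\sum_{i<j}\big(\langle b_i,a_j\rangle-\langle b_j,a_i\rangle\big)a_i,$$

and answer requests by linearity. Lemma 3 gives $\|b_j-\nabla^2\varphi(\bar x)a_j\|\le\gamma/(72j)$.

Complete the final list of the $a_j$ to an orthonormal basis. All answers agree with a single symmetric $H$: its $(i,j)$ and $(j,i)$ entries are $\langle b_j,a_i\rangle$ when $a_j$ was queried and $i\ge j$, and its other entries are those of $\nabla^2\varphi(\bar x)$. The squared Frobenius distance between $H$ and $\nabla^2\varphi(\bar x)$ is at most $2\sum_j(\gamma/(72j))^2$. Hence (12) holds, which proves (iv). $\square$

For the usual penalties, the $\varepsilon^{-2}$ term can also be removed from the arithmetic cost. In the next statement, evaluations of $g'$ and $g''$ count as single operations. So does extracting the real roots of a univariate polynomial whose degree is bounded in terms of $r$ and $g$.

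**Corollary 1.** *Let Assumption 1 hold. Suppose that $g$ is semialgebraic, or that $g''$ exists and is $\rho_g$-Lipschitz; in the latter case add $\rho_g$ to $M$. Then the model step can be implemented so that Theorem 1(i), the iteration bound and (iii) remain valid, and all work outside the oracle calls and the $m\times n$ SVDs takes at most $C(r,g)\,mn\,N_\varepsilon$ operations.*

**Proof.** Let $g$ be semialgebraic. Every point on the path of Algorithm 1 has the form $d=(D,t\,u(D'))$ with $t\in[0,1]$. Consider the triples $(D,D',t)$ for which (P) holds, with $t=1$ in its second alternative. They form a semialgebraic set, which is nonempty by the proof of Lemma 7. The size of its description depends only on $q$ and $g$, and its coefficients are computed from the stored data.

Cylindrical algebraic decomposition [22, Chapter 11] finds a point of this set in a number of operations depending only on that size. Since (10) was derived from (P) alone, this point can replace the output of Step 1. Remark 1 bounds the remaining work.

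Now let $g''$ be Lipschitz. Then $\Theta(S)=\frac12\operatorname{tr}\tilde h(\mathcal D(S))$, where $\tilde h(t):=h(|t|)$ has a $\rho_g$-Lipschitz second derivative. For smooth $\tilde h$, the Daleckii–Krein formula [23, Section V.3] gives the third derivative of $\operatorname{tr}\tilde h$ at $\operatorname{diag}(\nu_i)$, in a symmetric direction $E$, as

$$2\sum_{i,j,l}\tilde h'[\nu_i,\nu_j,\nu_l]\,E_{ij}E_{jl}E_{li}.$$

The second divided differences here have modulus at most $\rho_g/2$, so this expression has modulus at most $\rho_g\|E\|^3$. By mollification, $\nabla^2\Theta$ is $2\rho_g$-Lipschitz.

In the model step, use the splitting $\psi=(\varphi-\Theta(S))+\|S\|_*$, with $K$ increased by $1$ and $\rho$ by $2\rho_g$. The function $\psi$ is unchanged and its nonsmooth part is now semialgebraic, so the first argument applies. $\square$

## 5. Lower Bounds

We use the following theorem of Zhou [9]. Given $L,\rho,\Delta>0$ and sufficiently small $\varepsilon$, every deterministic first-order method started at $0$ needs at least $cL^{1/2}\rho^{1/4}\Delta\varepsilon^{-7/4}$ queries to reach $\|\nabla f_0\|\le\varepsilon$ on some function $f_0$, in some dimension. This function has an $L$-Lipschitz gradient, a $\rho$-Lipschitz Hessian, and $f_0(0)-\inf f_0\le\Delta$.

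**Theorem 2.** *Fix $L,\rho,\Delta>0$ and a penalty $g$ satisfying Assumption 1(b). The following hold for all sufficiently small $\varepsilon$.*

- (i) *Every deterministic method that knows $g$ and queries values and gradients of $f$ needs at least $cL^{1/2}\rho^{1/4}\Delta\varepsilon^{-7/4}$ queries to find an $\varepsilon$-stationary point of some instance with $m=1$ satisfying Assumption 1.*
- (ii) *There is a coercive instance with $m=n=1$ satisfying Assumption 1 on which PIRNNE-LS [1] needs at least $d\,p_{\min}\Delta/(128\varepsilon^2)$ iterations, for every choice of trial extrapolation and proximal parameters. Here $d$ and $p_{\min}$ are its line search constants.*

**Proof.** Let $\lambda_\infty:=\lim_{s\to\infty}g'(s)$ and

$$w(s):=g(s)-\lambda_\infty\sqrt{a^2+s^2}.$$

Choose $a$ so large that, in every dimension, $\lambda\sqrt{a^2+\|X\|^2}$ has an $L/2$-Lipschitz gradient and a $\rho/2$-Lipschitz Hessian. We have $0\le w'\le\lambda$, and $w'(s)\to0$ as $s\to\infty$.

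(i) Write the row vector $X$ as $(t,z)$. Given $f_0$ with parameters $(L/2,\rho/2,\Delta/2)$, take $X^0:=(t_0,0)$ and

$$f(X):=\tfrac L4(t-t_0)^2+f_0(z)-\lambda_\infty\sqrt{a^2+\|X\|^2}.$$

Then $\Psi(X)=\frac L4(t-t_0)^2+f_0(z)+w(\|X\|)$. Since $w$ is nondecreasing, the initial gap is at most

$$\Delta/2+\sup_t\big[w(t_0)-w(|t|)-\tfrac L4(t-t_0)^2\big].$$

Only $|t-t_0|\le4\lambda/L$ matters in this supremum, so it tends to zero as $t_0\to\infty$. Thus Assumption 1 holds for large $t_0$.

An $\varepsilon$-stationary point satisfies $|t-t_0|\le2(\lambda+\varepsilon)/L$. For large $t_0$ it therefore has $w'(\|X\|)\le\varepsilon$, and hence $\|\nabla f_0(z)\|\le2\varepsilon$. Neither $a$ nor $t_0$ depends on $f_0$ or on the dimension. A method for (1) thus yields a method for $f_0$, and Zhou's theorem applies.

(ii) Take $X^0:=t_0+\Delta/(4\varepsilon)$ and

$$f(X):=2\varepsilon\sqrt{a^2+(X-t_0)^2}-\lambda_\infty\sqrt{a^2+X^2}.$$

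For $2\varepsilon\le\lambda$ this satisfies Assumption 1(a), and $\Psi(X)=2\varepsilon\sqrt{a^2+(X-t_0)^2}+w(|X|)$ is coercive.

For large $t_0$, we have $w(X^0)-w(t_0)\le\Delta/4$, and $w(t_0)-w(s)\le2\varepsilon(t_0-s)$ for all $s\in[0,t_0]$. The initial gap is then at most $3\Delta/4+2\varepsilon a$, which is at most $\Delta$ for small $\varepsilon$. Since $\Psi'>\varepsilon$ on $[t_0+a,\infty)$, every $\varepsilon$-stationary point is at distance at least $\Delta/(8\varepsilon)$ from $X^0$.

The reference values $\tilde E_k$ of PIRNNE-LS start at $\Psi(X^0)$ and never fall below $\inf\Psi$. Its acceptance test gives

$$\tilde E_{k+1}\le\tilde E_k-\tfrac12d\,p_{\min}\|X^{k+1}-X^k\|^2,$$

which is (19) in [1]. Summation and the Cauchy–Schwarz inequality yield $\|X^k-X^0\|^2\le2k\Delta/(d\,p_{\min})$, and the claim follows. $\square$

For bounded $r$ and $\rho\ge L^2/\lambda$, part (i) matches the leading term of Theorem 1 in $L$, $\rho$, $\Delta$ and $\varepsilon$.

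## 6. Conclusions

For a fixed admissible penalty, bounded working rank and losses with a Lipschitz gradient and Hessian, the deterministic gradient complexity of (1) is $\Theta(\varepsilon^{-7/4})$, as for smooth unconstrained problems. The rank may change during the run, and singular values may be arbitrarily small. This rate cannot be reached by tuning the trial parameters under the fixed line search test of [1].

The results are worst-case bounds, and we make no claim about numerical performance. The leading term improves on $L\Delta\varepsilon^{-2}$ when $\varepsilon\ll L^2/(r^2M)$, and the constant in Corollary 1 may grow very rapidly with $r$. We do not know whether the factor $\sqrt r$ is necessary. We also do not know whether a smaller exponent is possible for least squares losses, which Theorem 2 does not cover.
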